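# The Computational Price of Propensity-Independent Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The *propensity matrix divergence* (PMD) of Saito and Nomura bounds the ideal loss of a recommender without propensity scores. It is a supremum over rating matrices, so it gives a guarantee only when it can be bounded from above. We determine how well this can be done in polynomial time. For bounded matrices of rank $r$ and every Lipschitz loss, the optimal approximation factor equals one explicit constant $\Gamma_r$ up to a universal multiple, unless P = NP. For the squared loss the factor is $\Theta(r)$, and it is polynomial in $r$ only when the loss is a polynomial. For the absolute loss, a constant factor is attainable **exactly when $r\le3$**. Under the Kesten–Stigum hypothesis, the same constant governs random observation patterns. In particular, order $r$ ratings per user make the PMD small, but every efficient propensity-independent bound on the squared loss needs order $r^2$.

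## 1 Introduction

Ratings in a recommender system are usually *missing not at random* (MNAR), so the observed loss can be far from the loss over all user–item pairs. Inverse propensity weighting corrects this bias, but propensities are commonly estimated from ratings that are *missing completely at random* (MCAR). Saito and Nomura [2022] call this dependence the *propensity contradiction*. They avoid it by bounding the ideal loss by the observed loss plus the PMD, which depends on the observation pattern and on no true rating.

**Open Problem: Can the Bound Be Computed?** Their algorithm, DAMF, estimates the PMD by gradient ascent over an adversarial rating matrix. Any particular adversary gives a *lower* estimate of the supremum, whereas a guarantee needs an *upper* estimate. How much of the bound survives when that upper estimate must be found in polynomial time?

**Contributions.** We prove that the approximability of the PMD is governed by the largest factorization norm $\Gamma_r$ of a loss matrix (Theorem 1), and we evaluate this constant (Theorem 2). These results use no conjecture. We then show that the obstruction persists on MCAR data (Theorem 3), and that for the squared loss no other propensity-independent bound avoids it (Theorem 4). The lower bounds in these last two theorems assume a standard hypothesis on community detection.

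**Table 1.** Polynomial-time guarantees. On MCAR data with $d$ ratings per user, the PMD itself is $O(\sqrt{r/d})$ in every row.

| Loss | Optimal approximation factor | Best certified bound on MCAR data |
|---|---|---|
| Squared | $\Theta(r)$ | $\Theta(\min\{1,r/\sqrt d\})$ |
| Polynomial of degree $k$ | $\Theta(r^{k/2})$ | $\Theta(\min\{1,r^{k/2}/\sqrt d\})$ |
| Absolute, $r\le3$ | $O(1)$ | $O(1/\sqrt d)$ |
| Absolute, $r\ge4$ | no constant | $d^{-\Theta(1/r)}$, and not $O(1/\sqrt d)$ |

## 2 Preliminaries

There are $n$ users and $n$ items, and ratings are rescaled to $[-1,1]$. Let $\mathcal H_r$ be the set of matrices, of any size, with rank at most $r$ and entries in $[-1,1]$. Predicting $y$ for a rating $x$ costs $\varphi(x-y)$. We assume that $\varphi:[-2,2]\to[0,\infty)$ is $L$-Lipschitz, that $\varphi(0)=0$, and that $\max_{[-1,1]}\varphi=1$. It acts on matrices entrywise. The letters $c,C$ denote positive constants.

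Write $\langle A,B\rangle=\sum_{u,i}A_{ui}B_{ui}$. Let $U$ be the uniform distribution on user–item pairs. For a nonzero observation matrix $O\in\{0,1\}^{n\times n}$, let $\bar O$ be $O$ divided by its sum. Given true ratings $R$ and predictions $\hat R$, put
$$\mathcal L_{ideal}(\hat R)=\langle U,\varphi(R-\hat R)\rangle,\qquad \widehat{\mathcal L}_{naive}(\hat R)=\langle \bar O,\varphi(R-\hat R)\rangle .$$

The factorization norm $\gamma_2(F)$ is the minimum of $\max_u\|x_u\|\max_i\|y_i\|$ over representations $F_{ui}=\langle x_u,y_i\rangle$. Set
$$\operatorname{sdp}(\Delta)=\max_{\gamma_2(F)\le1}\langle\Delta,F\rangle,\qquad \|\Delta\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^n}x^\top\Delta y .$$
We use three known facts.

- **(F1)** We have $\operatorname{sdp}(\Delta)\le1.79\|\Delta\|_{\infty\to1}$, and $\operatorname{sdp}$ is computable to any fixed relative accuracy in polynomial time [Alon and Naor, 2006].
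- **(F2)** We have $\gamma_2(F)\le\sqrt{\operatorname{rank}F}\,\max|F_{ui}|$ [Linial et al., 2007]. Also, $\gamma_2$ is submultiplicative under entrywise products.
- **(F3)** The norm $\gamma_2(F)$ is the largest nuclear norm of $\operatorname{diag}(a)F\operatorname{diag}(b)$ over unit vectors $a,b$ [Lee et al., 2008].

A *kernel* is a $q\times q$ matrix $G$ regarded as an operator on $L^2([q])$ with the uniform measure. Thus $\|G\|_{op}$ and $\|G\|_{tr}$ are the spectral and nuclear norms divided by $q$, and $\mathbb E[GF]=\langle G,F\rangle/q^2$. A kernel is *centered* if all its rows and columns sum to zero.

### 2.1 Existing Methods

**Propensity Matrix Divergence.** For propensity matrices $P,P'$ normalized to sum to one, the PMD is
$$\psi_{\hat R}(P,P')=\sup_{R'\in\mathcal H_r}\langle P-P',\varphi(R'-\hat R)\rangle .$$
When $R\in\mathcal H_r$, taking $R'=R$ gives
$$\mathcal L_{ideal}(\hat R)\le\widehat{\mathcal L}_{naive}(\hat R)+\psi_{\hat R}(U,\bar O).\tag{1}$$
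Theorem 1 of Saito and Nomura [2022] is a sampled version of (1), and its proof implicitly uses the same condition on $R$. We write $\psi=\psi_0$ for the PMD at the midpoint prediction $\hat R=0$. Hardness at this one prediction implies hardness when $\hat R$ is part of the input.

**Spectral and Max-Norm Bounds.** Heiman et al. [2014] and Foucart et al. [2021] bound the error of matrix completion by computable functions of the pattern. For $\mathcal H_r$, these bounds become informative at about $r^2$ ratings per user. They do not say whether another efficient bound could do better.

## 3 Proposed Framework and Algorithm

### 3.1 Theoretical Bound

**Definition 1** (Loss Factorization Constant). Let
$$\Gamma_r=\sup_{D\in\mathcal H_r}\gamma_2(\varphi(D))\in[1,\infty],$$
where the supremum is over matrices of all sizes.

An *$\alpha$-approximation* takes rational $P,P'$ and returns $B$ with $\psi(P,P')\le B\le\alpha\,\psi(P,P')$.

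**Theorem 1** (Approximability of the PMD). *Fix any rank $r$ and any loss $\varphi$ as above.*

*(a) If $\Gamma_r<\infty$, there is a polynomial-time $8\Gamma_r$-approximation.*

*(b) For every real $\alpha$ with $1\le\alpha<(\Gamma_r-2)/100$, $\alpha$-approximation is NP-hard. This holds even when $P=U$ and every entry of $P'$ is within a factor of two of uniform.*

**Theorem 2** (Dependence on the Loss).

*(a) If $\varphi$ is a polynomial of degree $k$ on $[-1,1]$, then $\Gamma_r=\Theta_\varphi(r^{k/2})$. For the squared loss, $r/8\le\Gamma_r\le r$.*

*(b) If $\varphi$ is not a polynomial on $[-1,1]$, then $\Gamma_r/r^k\to\infty$ for every $k$.*

*(c) For the absolute loss, $\Gamma_r<\infty$ if and only if $r\le3$.*

The proofs are in Appendix A. The main work is Theorem 1(b). We embed a unique game into $P-P'$ through a kernel dual to the worst loss matrix. A good labeling lets the adversary gain order $\Gamma_r$. Without one, the adversary's gain is a linear functional of a bounded analytic function of a Gaussian correlation. We choose this functional to have bounded value, and also total variation independent of the number of labels. The second property lets us discretize real-valued latent factors.

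### 3.2 Algorithm

**Algorithm 1** (Certified PMD)

1. Set $\Delta=P-P'$.
2. Compute an upper estimate of $\operatorname{sdp}(\Delta)$ within 5%.
3. Return its product with a fixed rational number in $[\Gamma_r,1.05\,\Gamma_r]$.

This algorithm attains Theorem 1(a). It is the Grothendieck relaxation of Alon and Naor, rescaled. The new statement is that no polynomial-time method improves its approximation factor by more than a universal constant, whatever the rank and the loss.

The same relaxation makes (1) computable at other predictions. For the squared loss, (F2) gives $\gamma_2(\varphi(R-\hat R))\le4r$ for $R,\hat R\in\mathcal H_r$. Hence
$$\mathcal L_{ideal}(\hat R)\le\widehat{\mathcal L}_{naive}(\hat R)+4r\operatorname{sdp}(U-\bar O).$$

## 4 Random Observation Patterns

The hard instances of Theorem 1 are artificial, and their PMD is small. We therefore also study MCAR data, where the gap is additive.

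### 4.1 Setup

Let $\mathbb Q$ observe each entry independently with probability $d/n$. The integers $d\ge1$ and $r$ are fixed, and "with high probability" refers to $n\to\infty$. A *certificate* is a deterministic polynomial-time algorithm that returns $B(O)\ge\psi(U,\bar O)$ for every nonzero $O$.

**Hypothesis KS.** *Fix $a>0$ and a symmetric centered kernel $G$ with entries less than $1$ and $a\|G\|_{op}^2<1$. Give $N$ vertices independent uniform types $x_v$, and join $u,v$ independently with probability $(a/N)(1-G(x_u,x_v))$. No randomized polynomial-time test distinguishes this graph from $G(N,a/N)$ with error tending to zero along any infinite sequence of $N$.*

This is the conjectured hardness of detection below the Kesten–Stigum threshold [Decelle et al., 2011]. It is unproved, and it is supported by low-degree lower bounds [Hopkins and Steurer, 2017; Bandeira et al., 2021].

### 4.2 Results and Discussion

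***RQ1. How small a PMD can be certified when there is no selection bias?***

**Theorem 3** (Certification on MCAR Data). *With high probability under $\mathbb Q$,*
$$\sup_{\hat R\in\mathcal H_r}\psi_{\hat R}(U,\bar O)\le CL\sqrt{r/d},\qquad \operatorname{sdp}(U-\bar O)\le C/\sqrt d .\tag{2}$$
*Thus Algorithm 1 returns $O(\Gamma_r/\sqrt d)$ when $\Gamma_r<\infty$. For the absolute loss, some certificate returns $O(d^{-1/(r+2)})$. Under Hypothesis KS, every certificate satisfies the following with high probability.*

*(i) For every real $t\le\Gamma_r-2$ and $d\ge d_0(t,r,\varphi)$, we have $B\ge t/(8\sqrt d)$.*

*(ii) For a polynomial loss of degree $k<r$ and every $d$, we have $B\ge c_\varphi\min\{1,r^{k/2}/\sqrt d\}$.*

*(iii) For the absolute loss, $r\ge6$ and $d\ge d_0(r)$, we have $B\ge c_r\,d^{-4/(r-1)}$.*

Efficiency therefore replaces the $\sqrt r$ in (2) by $\Gamma_r$. For the absolute loss, it also changes the rate in $d$.

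***RQ2. Could a different propensity-independent bound avoid the gap?***

Consider any deterministic algorithm that reads $O$ and the observed ratings, and returns a prediction $\hat R$ and a number $B$. Call it a *propensity-independent bound* if $\mathcal L_{ideal}(\hat R)\le B$ with probability at least $1/2$, for every $R\in\mathcal H_r$ and every matrix of observation probabilities in $[0,1]^{n\times n}$. As in Saito and Nomura [2022], zero propensities are allowed.

**Theorem 4** (Arbitrary Bounds). *Take the squared loss and $r\ge4$. Let $R=R_n$ be any polynomial-time computable sequence of rational matrices with rank at most $r/2$ and entries in $[-\frac12,\frac12]$. Under Hypothesis KS, every polynomial-time propensity-independent bound satisfies*
$$B\ge\mathcal L_{ideal}(\hat R)+c\min\{1,r^2/d\}$$
*with high probability under $\mathbb Q$. Conversely, some such bound attains $B\le Cr^2/d$.*

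The converse is the estimator of Foucart et al. [2021], with high-degree rows and columns trimmed. Without a time limit, one can interpolate the data in $\mathcal H_r$ and apply (1) and (2) to obtain $B=O(\sqrt{r/d})$. For $r\ll d\ll r^2$, the PMD bound is thus close to zero while every efficient bound stays above a constant.

## 5 Conclusion

One constant determines how well the PMD can be approximated for every Lipschitz loss. Under Hypothesis KS, propensity independence also costs an efficient algorithm a factor of $r$ in data for the squared loss. A constant number of ratings *known* to be MCAR would estimate the same ideal loss to constant accuracy, so the propensity contradiction reappears as a computational cost.

These results concern guarantees, and do not say that DAMF predicts poorly. The exact exponent of $d$ for the absolute loss remains open, as does the case of far more users than items.

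## A Omitted Proofs

We repeatedly use the following volume bound. The rows of $D\in\mathcal H_r$ lie in the sup-norm unit ball of a space of dimension at most $r$. So for $\delta\le1$, some set of at most $(3/\delta)^r$ rows is a $\delta$-net of all the rows. The same holds for columns.

### A.1 Proof of Theorem 1(a)

By definition, $\psi\le\Gamma_r\operatorname{sdp}(\Delta)$. Let sign vectors $x,y$ attain $\|\Delta\|_{\infty\to1}$, and let $S,T$ be the sets where they are positive. The entries of $\Delta$ sum to zero, so
$$x^\top\Delta y=2\Delta(S\times T)+2\Delta(S^c\times T^c).$$
One of these rectangles has mass at least $\|\Delta\|_{\infty\to1}/4$. Let $D$ equal $a$ on that rectangle and $0$ elsewhere, where $|a|\le1$ and $\varphi(a)=1$. Then $D\in\mathcal H_1$, and (F1) gives $\psi\ge\operatorname{sdp}(\Delta)/7.16$. Finally, $7.16\cdot1.05^2<8$. ∎

### A.2 Additional Lemmas

**Lemma 1** (Dual Kernel). *For every real $t\le\Gamma_r-2$, there are a square $D_0\in\mathcal H_r$ and a rational centered kernel $G$ with $\|G\|_{op}\le1$ and $\mathbb E[G\varphi(D_0)]>t$.*

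*Proof.* Choose $D\in\mathcal H_r$ with $\gamma_2(\varphi(D))>t+\sqrt2$. In (F3), approximate the optimal $a_u^2,b_i^2$ by probability vectors with a common denominator $q$. Repeat row $u$ exactly $qa_u^2$ times and column $i$ exactly $qb_i^2$ times. This gives $D_0\in\mathcal H_r$ with $\|\varphi(D_0)\|_{tr}>t+\sqrt2$.

Centering $\varphi(D_0)$ subtracts a matrix of rank at most two and mean square at most one. That matrix has trace norm at most $\sqrt2$. The polar factor of the centered matrix therefore has all the required properties except rationality. Shrink it slightly and approximate it by a rational centered kernel. ∎

Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $\rho A$, where $\|A\|\le1$ and $|\rho|\le1$. A *profile* of a matrix $F$ is a function
$$h(\rho)=\sum_{a,b}F_{ab}\,\mathbb E[p_a(g)p'_b(g')],$$
where $p,p'$ take values in probability simplices. Let $\mathcal P$ be the set of all profiles of matrices $\varphi(D)$ with $D\in\mathcal H_r$, in all Gaussian dimensions.

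**Lemma 2** (Regularity of Profiles). *A profile of $F$ takes values between the least and greatest entries of $F$. It has an expansion $h(\rho)=\sum_jh_j\rho^j$ with $\sum_j|h_j|\le\gamma_2(F)$. Every $h\in\mathcal P$ is $CLr^2$-Lipschitz on $[-\frac12,\frac12]$.*

*Proof.* The first claim holds because $h(\rho)$ is a convex combination of entries.

For the second, take an optimal factorization $F_{ab}=\langle x_a,y_b\rangle$, and put $X=\sum_ap_ax_a$ and $Y=\sum_bp'_by_b$. Let $X_j,Y_j$ be their Hermite coefficient tensors of degree $j$. Then $h_j=\langle X_j,A^{\otimes j}Y_j\rangle$. By Cauchy–Schwarz, $\sum_j|h_j|\le\|X\|_2\|Y\|_2\le\gamma_2(F)$.

For the third, first suppose that $|F_{ab}|\le1$ and $\operatorname{rank}F\le2^m$, where $m\ge1$. By (F2), $\sum_j|h_j|\le2^m$. On $[-\frac12,\frac12]$, the tail $\sum_{j>m}h_j\rho^j$ is then bounded by $1$, and its derivative by $m+1$. The remaining polynomial is bounded by $2$, so Markov's polynomial inequality bounds its derivative by $4m^2$. Thus $|h'|\le6m^2$ on this interval.

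Now let $D\in\mathcal H_r$. Put $D^{(0)}=0$, and for $s\ge1$ obtain $D^{(s)}$ by moving each row to a $2^{-s}$-net of the rows. The matrix $\varphi(D^{(s)})-\varphi(D^{(s-1)})$ has entries at most $3L2^{-s}$ in absolute value, and rank at most $2^{r(s+2)+1}$. These differences sum to $\varphi(D)$, and profiles are linear in the matrix. Hence
$$|h'|\le\sum_{s\ge1}18L2^{-s}(r(s+2)+1)^2\le CLr^2.\qquad∎$$

**Lemma 3** (Test Functional). *Let $S=2$ if $\Gamma_r<\infty$, and $S=CLr^2$ otherwise. For every $\rho_0\in(0,\frac12]$, there is a finite sum $\nu(h)=\sum_jc_jh(\rho_j)$, with rational $c_j$ and rational $\rho_j\in[0,\rho_0]$, such that*
$$\sum_jc_j=0,\qquad\sum_jc_j\rho_j=\tfrac12,\qquad\sup_{h\in\mathcal P}\nu(h)\le S .$$

*Proof.* If $\Gamma_r=\infty$, take $\nu(h)=(h(\kappa)-h(0))/(2\kappa)$ for a rational $\kappa\in(0,\rho_0]$, and apply Lemma 2.

Otherwise, choose $m\ge1$ with $2^{-m}\Gamma_r\le\frac12$. Let $Ih$ be the polynomial of degree at most $m$ that interpolates $h$ at $0,\kappa,\dots,m\kappa$, where $\kappa$ is rational and $m\kappa\le\rho_0$. Put $\nu(h)=Ih(\frac12)-h(0)$. The two identities hold because $I$ reproduces linear functions.

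Let $T=\sum_{j>m}h_j\rho^j$. Then
$$\nu(h)=h(\tfrac12)-h(0)-T(\tfrac12)+IT(\tfrac12).$$
Here $h(\frac12)-h(0)\le1$ and $|T(\frac12)|\le\frac12$. Lagrange's formula gives
$$|IT(\tfrac12)|\le(m+1)\kappa^{-m}\,\Gamma_r(m\kappa)^{m+1},$$
which is at most $\frac12$ for small $\kappa$. ∎

### A.3 Proof of Theorem 1(b)

A *unique game* is a bipartite graph on $V\cup W$ with a permutation $\pi_e$ of $[K]$ on each edge. A labeling $\sigma$ satisfies $e=(v,w)$ if $\sigma(v)=\pi_e(\sigma(w))$. The value of the game is the largest satisfiable fraction of edges. We use two published theorems.

**Hardness** (a standard consequence of the 2-to-2 theorem [Khot et al., 2023]). For every $s>0$ there is $K$ such that it is NP-hard to distinguish value at least $0.49$ from value at most $s$.

**Invariance** [Mossel et al., 2010, Theorem 3.20]. Fix an orthonormal basis $1,e_1,\dots,e_{q-1}$ of $L^2([q])$, and expand $f:[q]^K\to[0,1]$ in the product basis. Let $\operatorname{Inf}^{\le\ell}_jf$ be the sum of the squared coefficients of the terms of degree at most $\ell$ that involve coordinate $j$. Obtain $Q^f$ by multiplying each term by $2^{-\text{degree}}$ and replacing the $e_i(x_j)$ by independent standard Gaussians. For every $\eta>0$ there are $\tau>0$ and $\ell$, depending only on $q$ and $\eta$, such that
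$$\max_j\operatorname{Inf}^{\le\ell}_jf\le\tau\quad\Longrightarrow\quad\|\min(Q^f,0)\|_2\le\eta .$$

**Construction.** If $\Gamma_r<\infty$, let $t=\Gamma_r-2$. Otherwise, choose $t$ with $0.03t>\alpha(S+1)$. In both cases,
$$0.03\,t>\alpha(S+1).\tag{3}$$
Take the $q\times q$ matrices $D_0,G$ from Lemma 1. Take $\nu$ from Lemma 3 with $\rho_0=\min\{\frac12,1/\max|G|\}$, and write $\|\nu\|=\sum_j|c_j|$.

Users and items are both indexed by $W\times[q]^K$. For $\rho\in[0,\rho_0]$, define a distribution $\Lambda_\rho$ on user–item pairs as follows.

1. Draw $v\in V$ with probability proportional to its degree. Draw two independent uniform edges $e=(v,w)$ and $e'=(v,w')$.
2. For $j\in[K]$, draw $(x_j,y_j)$ independently with density $1+\rho G/4$ relative to the uniform measure on $[q]^2$.
3. Output the user $(w,x\circ\pi_e)$ and the item $(w',y\circ\pi_{e'})$.

Let $\Delta=\sum_jc_j\Lambda_{\rho_j}$, whose entries sum to zero. Put $P'=U-\varepsilon\Delta$, where $n=|W|q^K$ and $\varepsilon=1/(2n^2\|\nu\|)$. Then $P'$ is a distribution within a factor of two of $U$, and it is computable in polynomial time. Moreover,
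$$\psi(U,P')=\varepsilon\cdot\mathrm{val},\qquad \mathrm{val}=\sup_{D\in\mathcal H_r}\langle\Delta,\varphi(D)\rangle .$$

**Completeness.** Suppose that $\sigma$ satisfies a fraction $0.49$ of the edges. Define $D\in\mathcal H_r$ by
$$D_{(w,x),(w',y)}=D_0(x_{\sigma(w)},y_{\sigma(w')}).$$
Let $\theta$ be the probability that $\pi_e(\sigma(w))=\pi_{e'}(\sigma(w'))$. Jensen's inequality gives $\theta\ge0.49^2$. When these two coordinates differ, the arguments of $D_0$ are independent and uniform. Therefore
$$\langle\Lambda_\rho,\varphi(D)\rangle=\mathbb E\varphi(D_0)+\frac{\rho\theta}{4}\,\mathbb E[G\varphi(D_0)].$$
Applying $\nu$ gives $\mathrm{val}\ge\theta t/8\ge0.03t$.

**Soundness.** Choose constants in this order:

- $\delta\le1$ with $2L\delta\|\nu\|\le\frac13$, and $N=\lceil(3/\delta)^r\rceil$;
- $\eta$ with $2N^3\eta\|\nu\|\le\frac13$;
- $\tau,\ell$ from the invariance theorem;
- $s=\tau^2/(24N\ell\|\nu\|)$, and then $K$.

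Suppose that the game has value at most $s$, and fix $D\in\mathcal H_r$.

*Step 1: discretization.* Taking $\delta$-nets of rows and columns gives maps $\mathsf a,\mathsf b$ from users and items to $[N]$, and an $N\times N$ matrix $\tilde D\in\mathcal H_r$, with $|D_{ui}-\tilde D_{\mathsf a(u)\mathsf b(i)}|\le2\delta$. Put $F=\varphi(\tilde D)$. For a uniform edge $e=(v,w)$ at $v$, let
$$f_{v,a}(x)=\Pr_e[\mathsf a(w,x\circ\pi_e)=a],\qquad f'_{v,b}(y)=\Pr_e[\mathsf b(w,y\circ\pi_e)=b].$$
Since $\sum_{u,i}|\Delta_{ui}|\le\|\nu\|$, we have
$$\langle\Delta,\varphi(D)\rangle\le\tfrac13+\mathbb E_v\,\nu(H_v),\qquad H_v(\rho)=\sum_{a,b}F_{ab}\,\mathbb E_\rho[f_{v,a}(x)f'_{v,b}(y)].$$

*Step 2: influential vertices.* Call $v$ influential if one of its $2N$ functions has $\operatorname{Inf}^{\le\ell}_j>\tau$ for some $j$, and label $v$ by this $j$. Give $w$ the list of coordinates at which some indicator $\mathbf 1\{\mathsf a(w,\cdot)=a\}$ or $\mathbf 1\{\mathsf b(w,\cdot)=b\}$ has degree-$\ell$ influence at least $\tau/2$. The influences of one function sum to at most $\ell$, so the list has at most $4N\ell/\tau$ elements.

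Influences are convex and at most one. Hence, at an influential $v$, at least a fraction $\tau/2$ of the edges have $\pi_e^{-1}(j)$ in the list of $w$. Labeling each $w$ at random from its list shows that
$$s\ge\Pr[v\text{ is influential}]\cdot\frac{\tau^2}{8N\ell}.$$
This probability is therefore at most $1/(3\|\nu\|)$. Since $0\le H_v\le1$, influential vertices contribute at most $\frac13$ to $\mathbb E_v\nu(H_v)$.

*Step 3: the other vertices.* Let $Q_a=Q^{f_{v,a}}$ and $Q'_b=Q^{f'_{v,b}}$. Let $A$ be block diagonal, with $K$ copies of the matrix of $G$ in the basis $e_1,\dots,e_{q-1}$. Then $\|A\|\le1$. For Gaussians with cross-covariance $\rho A$,
$$\mathbb E_\rho[f_{v,a}(x)f'_{v,b}(y)]=\mathbb E[Q_a(g)Q'_b(g')].$$
Indeed, terms on different sets of coordinates contribute zero on both sides. For terms on the same set, each coordinate contributes the same entry of $\rho A/4$ on both sides.

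We have $\sum_aQ_a=1$ and $\|Q_a\|_2\le1$, and invariance gives $\|Q_a^-\|_2\le\eta$. The functions $p_a=Q_a^+/\sum_cQ_c^+$ form a probability vector and satisfy $|p_a-Q_a|\le\sum_cQ_c^-$. Thus $\|p_a-Q_a\|_2\le N\eta$. Define $p'$ in the same way. The resulting profile $h\in\mathcal P$ satisfies $|H_v-h|\le2N^3\eta$ on $[0,\rho_0]$. By Lemma 3, $\nu(H_v)\le S+\frac13$.

The three steps give $\mathrm{val}\le S+1$. By (3), an $\alpha$-approximation separates the two cases. ∎

### A.4 Proof of Theorem 2

**Parts (a) and (b).** For $\varphi(x)=\sum_{j\le k}a_jx^j$, (F2) gives $\Gamma_r\le\sum_j|a_j|r^{j/2}$.

For the lower bounds, let $m$ be a power of two, let $H$ be the symmetric Sylvester–Hadamard matrix of order $m$, and put
$$Z=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}.$$
This sign kernel is centered, has rank $m$, and satisfies $\|Z\|_{op}=m^{-1/2}$. For $x,y\in[2m]^k$, let $z_j=Z(x_j,y_j)$. Under the uniform measure, these are independent uniform signs. Define
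$$D_0=a+b(z_1+\dots+z_k),\qquad G_0=z_1\cdots z_k,\qquad |a|+k|b|\le1.\tag{4}$$
Then $D_0\in\mathcal H_{km+1}$ and $\|G_0\|_{op}=m^{-k/2}$. Also,
$$\beta_k:=\mathbb E[G_0\varphi(D_0)]=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\varphi(a+b(k-2j)).$$

A continuous function whose $k$th differences all vanish is a polynomial of degree less than $k$. For any other $\varphi$, we can fix $a,b$, independently of $m$, with $\beta_k\ne0$. Trace duality and (F3) then give $\Gamma_{km+1}\ge|\beta_k|m^{k/2}$. As $\Gamma_r$ is nondecreasing, both growth claims follow.

For the squared loss and $r\ge2$, take $D_0=(z_1+z_2)/2$ with $r/4<m\le r/2$. Its rank is at most $2m$ and $\beta_2=\frac12$, so $\Gamma_r\ge r/8$. The case $r=1$ follows from $\Gamma_1\ge1$.

**Part (c), $r\le3$.** By (F2), $D_{ui}=\langle x_u,y_i\rangle$ with $\max\|x_u\|\max\|y_i\|\le\sqrt3$. After projecting the $x_u$ onto the span of the $y_i$, and then the $y_i$ onto the new span of the $x_u$, we may take all vectors in $\mathbb R^3$. The Legendre expansion of the absolute value is
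$$|t|=\frac12+\sum_{j\ge1}\frac{(-1)^{j+1}(4j+1)(2j-2)!}{4^j(j-1)!(j+1)!}P_{2j}(t).$$
Its coefficients are $O(j^{-3/2})$. By the addition theorem, $P_{2j}(\langle x,y\rangle)$ is positive semidefinite on $S^2$ with unit diagonal, so its submatrices have $\gamma_2\le1$. Normalizing the vectors and summing gives $\gamma_2(|D|)\le C$.

**Part (c), $r\ge4$.** Consider the integral operator with kernel $|\langle x,y\rangle|$ on $S^3$. Expand $|t|=\sum_kc_kU_k(t)$ in Chebyshev polynomials of the second kind. For even $k$,
$$|c_k|=\frac2\pi\left|\int_0^{\pi/2}\sin2\theta\,\sin((k+1)\theta)\,d\theta\right|=\frac4{\pi|k-1|(k+3)}.$$
The eigenvalue on spherical harmonics of degree $k$ is $c_k/(k+1)$, with multiplicity $(k+1)^2$. The trace norm is therefore $\sum_k(k+1)|c_k|=\infty$.

Partition $S^3$ into cells of equal measure and small diameter, and choose a point in each cell. The resulting step kernel has the form $|D|$ with $D\in\mathcal H_4$, so its trace norm is at most $\Gamma_4$. These kernels converge uniformly to $|\langle x,y\rangle|$ as the diameter tends to zero. Each singular value therefore converges, and Fatou's lemma gives $\Gamma_4=\infty$. ∎

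### A.5 Proof of Theorem 3

**Upper bounds.** These arguments are standard [Srebro and Shraibman, 2005; Guédon and Vershynin, 2016]. Let $E=O-\mathbb EO$, and let $\xi$ be a matrix of independent uniform signs. Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors bound $\|E\|_{\infty\to1}$ and $\|\xi\circ O\|_{\infty\to1}$ by $Cn\sqrt d$, in expectation and with high probability. Also, $\bar O-U$ differs from $E/(nd)$ by $o(1)$ in entrywise $\ell_1$ norm, with high probability. Together with (F1), this proves the second part of (2).

Symmetrization, contraction and (F2) give
$$\mathbb E\sup_{R',\hat R\in\mathcal H_r}|\langle E,\varphi(R'-\hat R)\rangle|\le8L\sqrt r\;\mathbb E\operatorname{sdp}(\xi\circ O)\le CLn\sqrt{rd}.$$
By the Efron–Stein inequality, this supremum has variance $O(L^2nd)$. The first part of (2) follows.

For the absolute loss, move the rows of $D$ to a $\delta$-net. The loss matrix then has rank at most $(3/\delta)^r$, so
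$$\psi(U,\bar O)\le2\delta+(3/\delta)^{r/2}\operatorname{sdp}(U-\bar O).$$
Take $\delta=3d^{-1/(r+2)}$, or return $1$ if this exceeds one.

**Lower bounds.** Call a kernel $G$ *quiet* if it is symmetric and centered, its entries are less than $1$, and $\|G\|_{op}\le1/(2\sqrt d)$. Under $\mathbb P_G$, users and items receive independent uniform types $x_u,y_i$, and entries are observed independently with probability $(d/n)(1-G(x_u,y_i))$. Apply Hypothesis KS with $N=2n$ and $a=2d$, keeping only the edges between two fixed halves. It shows that no efficient test distinguishes $\mathbb P_G$ from $\mathbb Q$ with vanishing error.

**Lemma 4** (Amplification). *Assume Hypothesis KS. Let $G$ be quiet and let $\eta\in(0,1)$ be rational. If a polynomial-time decidable set $\mathcal A$ of patterns has $\mathbb P_{(1-\eta)G}(\mathcal A)\le e^{-\Omega(n)}$, then $\mathbb Q(\mathcal A)\le1/n$ for all large $n$.*

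*Proof.* Resample each entry from Bernoulli$(d/n)$ with probability $\eta$. This preserves $\mathbb Q$ and sends $\mathbb P_G$ to $\mathbb P_{(1-\eta)G}$. Let $T$ be the associated Markov operator.

Reverse hypercontractivity [Mossel et al., 2013, Corollary 1.11] states that $\|Tf\|_{p'}\ge\|f\|_p$ under $\mathbb Q$ whenever $f>0$, $p'<p<1$ and $1-\eta\le(1-p)/(1-p')$. Take $p=-p'=\eta/2$, and let $f$ decrease to $\mathbf 1_{\mathcal A}$. This gives
$$\mathbb E_{\mathbb Q}(T\mathbf 1_{\mathcal A})^{-\eta/2}\le1/\mathbb Q(\mathcal A).$$

Suppose that $\mathbb Q(\mathcal A)>1/n$ for infinitely many $n$. For these $n$, Markov's inequality gives $T\mathbf 1_{\mathcal A}\ge n^{-4/\eta}$ with $\mathbb Q$-probability at least $1-1/n$. Draw $\lceil n^{1+4/\eta}\rceil$ independent resamplings of the input. Under $\mathbb Q$, one of them lies in $\mathcal A$ with high probability. Under $\mathbb P_G$, a union bound shows that with high probability none does. This contradicts the hypothesis. ∎

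Let $G$ be quiet, let $D_0\in\mathcal H_r$, and suppose that $\beta=\mathbb E[G\varphi(D_0)]>0$. Under $\mathbb P_{3G/4}$, put $D_{ui}=D_0(x_u,y_i)$. Apply Chernoff bounds to the sizes of the type classes and to the numbers of observations between them. They show that $\langle U-\bar O,\varphi(D)\rangle$ is within $\beta/4$ of $3\beta/4$, except with probability $e^{-\Omega(n)}$. Lemma 4 with $\mathcal A=\{B<\beta/2\}$ gives
$$B\ge\beta/2\quad\text{with high probability under }\mathbb Q.$$
It remains to choose $G$ and $D_0$.

*(i)* We may assume $t>0$. Take $G,D_0$ from Lemma 1. On pairs of types $(x,y),(x',y')\in[q]^2$, use the matrix $D_0(x,y')$ and the kernel
$$\frac{G(x,y')+G(x',y)}{4\sqrt d}.$$
This kernel is quiet for large $d$, and $\beta\ge t/(4\sqrt d)$.

*(ii)* Use (4), with $m$ the largest power of two such that $km+1\le r$. Take
$$G=\tfrac12\operatorname{sign}(\beta_k)\min\{1,m^{k/2}/\sqrt d\}\,G_0 .$$
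This kernel is quiet, and $m\ge r/(4k)$.

*(iii)* Let $s=r-1$ and $p=\lceil d^{1/s}\rceil$. For $x,y\in\{0,\dots,p-1\}^s$, put $X=\langle x,y\rangle$ and $G_0=\cos(2\pi X/p)$. Orthogonality of characters gives $\|G_0\|_{op}\le p^{-s/2}$. The centering of $G_0$ is
$$G_1=G_0-\mathbf 1\{x=0\}-\mathbf 1\{y=0\}+p^{-s},$$
and both $\pm G_1/3$ are quiet.

Given $x$, the residue of $X$ modulo $p$ is uniform on a subgroup. So $p$ divides $X$ with probability at least $1/p$. At most $sp$ multiples of $p$ can occur, so one of them, $a$, has $\Pr[X=a]\ge1/(sp^2)$. With $J(b)=\mathbb E[G_0|X-b|]$,
$$J(a+1)-2J(a)+J(a-1)=2\Pr[X=a].$$
Hence $|J(b)|\ge1/(2sp^2)$ for some $b\in\{a-1,a,a+1\}$. The matrix $D_0=(X-b)/(sp^2)$ lies in $\mathcal H_r$. For the appropriate sign of $G=\pm G_1/3$,
$$\beta\ge\frac13\left(\frac1{2s^2p^4}-3p^{-s}\right)\ge c_r\,d^{-4/s}$$
when $s\ge5$ and $d$ is large. ∎

### A.6 Proof of Theorem 4

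Take the matrix of observation probabilities to be $O$ itself. This shows that a propensity-independent bound must be correct for every pattern and every rating matrix in $\mathcal H_r$.

Let $m$ be the largest power of two with $4m\le r$. Put $w=\lceil2\sqrt d/m\rceil$ and $\eta=1/(24dw^2)$. Use the types $[2m]^2\times[w]$, and call a type *active* if its last coordinate is $1$. With $z_1,z_2$ as in (4), set
$$G=(1-\eta)z_1z_2,\qquad D_0=(z_1+z_2)/2$$
on pairs of active types, and set both to zero elsewhere. Then $\|G\|_{op}\le1/(mw)$, so $G$ is quiet. Also, $\operatorname{rank}D_0\le r/2$ and $\mathbb ED_0^2=1/(2w^2)$.

Under $\mathbb P_{(1-\eta)G}$, an entry with $D_0(x_u,y_i)\ne0$ is observed with probability at most $2\eta d/n$. So, except with probability $e^{-\Omega(n)}$:

- at most $3\eta dn=n/(8w^2)$ such entries are observed;
- the matrix $(D_0(x_u,y_i))$ has mean square at least $3/(8w^2)$.

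Set to zero every row containing one of these observed entries. The resulting matrix $D$ vanishes on $O$, has rank at most $r/2$, and has mean square at least $1/(4w^2)$.

Both $R+D/2$ and $R-D/2$ lie in $\mathcal H_r$ and produce the same input as $R$. Hence $B$ is at least the average of their two ideal losses, which gives
$$B\ge\mathcal L_{ideal}(\hat R)+\frac1{16w^2}.$$
Since $R$ is computable in polynomial time, the set of patterns on which this inequality fails is decidable in polynomial time. Lemma 4 therefore transfers the inequality to $\mathbb Q$. The lower bound follows from $w\le1+16\sqrt d/r$.

For the converse, let $W$ be any matrix supported on $O$, let $J$ be the all-ones matrix, and let $\hat R$ be the rank-$r$ truncated SVD of $W\circ R$. Since $\gamma_2$ bounds the Schur multiplier norm,
$$\|\hat R-R\|_F\le2\sqrt{2r}\,\|(W-J)\circ R\|\le2\sqrt2\,r\|W-J\| .$$
So $B=8r^2\|W-J\|^2/n^2$ is always valid, and numerical error can be absorbed by rounding $B$ upward. Let $W$ be $(n/d)O$ with the rows and columns having more than $2d$ observations set to zero. Then $\|W-J\|\le Cn/\sqrt d$ with high probability [Le et al., 2017, Theorem 1.1]. ∎

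## B Related Work

***Computing Discrepancies.*** For linear predictors and the squared loss, the discrepancy between two distributions is a spectral norm [Mansour et al., 2009]. Chandrasekaran et al. [2024] study hardness and efficient testing of discrepancies for classifiers. Gillis et al. [2026] prove the NP-hardness of fitting entrywise powers of low-rank matrices by a reduction from the cut norm. We know of no earlier approximation threshold for a discrepancy over low-rank matrices.

***Grothendieck-Type Hardness.*** Constant-factor hardness is known for the cut norm and related problems [Alon and Naor, 2006; Briët et al., 2015]. Assuming the Unique Games Conjecture, Raghavendra [2008] identifies the threshold of a constraint problem over a finite alphabet with an integrality gap. The outline of our reduction, with a signed test and influence decoding, follows Raghavendra and Steurer [2009]. The logarithmic dependence on rank in Lemma 2 follows the idea of Pisier's $K$-convexity bound [Pisier, 1989]. What we add is the dual kernel and the test functional. They handle a continuum of latent factors and identify the threshold as $\Gamma_r$, including when it is infinite.

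***Certifying Observation Patterns.*** The requirement of $r^2$ entries per row also appears in the spectral analysis of Bhojanapalli and Jain [2014]. Foucart et al. [2021] observe that their parameters are computable while restricted eigenvalue conditions are not known to be. Their upper and lower bounds differ by factors of $r$. Theorem 4 shows, conditionally, that their noiseless rate is optimal among efficiently certified guarantees. Quiet planting as a route to hardness of certification is established [Bandeira et al., 2021], and a similar quadratic gap is known for the restricted isometry property [Wang et al., 2016].

## References

- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- A. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*, 2021.
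- S. Bhojanapalli and P. Jain. Universal matrix completion. *ICML*, 2014.
- J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015.
- G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, and A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. *NeurIPS*, 2024.
- A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
- S. Foucart, D. Needell, R. Pathak, Y. Plan, and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. *IEEE Trans. Inf. Theory*, 2021.
- N. Gillis, S. Saha, S. Sicilia, and A. Vandaele. On the complexity of low-rank matrix signing and entrywise power matrix factorization. arXiv:2607.04875, 2026.
- O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.
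- E. Heiman, G. Schechtman, and A. Shraibman. Deterministic algorithms for matrix completion. *Random Struct. Algorithms*, 2014.
- S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.
- S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.*, 2023.
- C. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Struct. Algorithms*, 2017.
- T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.
- N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
- Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.
- E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.
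- E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. *SODA*, 2009.
- Y. Saito and M. Nomura. Towards resolving propensity contradiction in offline recommender learning. *IJCAI*, 2022. arXiv:1910.07295.
- N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
- T. Wang, Q. Berthet, and Y. Plan. Average-case hardness of RIP certification. *NeurIPS*, 2016.
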